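# Rewards Are Barely Easier to Learn than Policies: Tight Bounds for Active Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In active Inverse Reinforcement Learning (IRL), an agent explores an unknown environment, consults an expert in the states it visits, and returns a reward function. This could be much cheaper than copying the expert: a reward may have few unknown parameters, and it can later be optimized on the true dynamics. We determine how much these two advantages are worth. Consider $S$ states, horizon $H$, time-dependent transitions and a fixed number of actions. Even if the true reward is one of two known functions, reaching regret $\epsilon$ takes $\Theta(SH^2/\epsilon)$ episodes when the expert annotates finished trajectories. This is also the cost of cloning the expert. If the agent can act on advice immediately, the cost is $\Theta\big(SH^2/(\epsilon\log\log(SH))\big)$. More generally, we find the sample complexity, up to constants, of every reward class on a fixed set of items.

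## 1 Introduction

Inverse Reinforcement Learning (IRL; Ng and Russell, 2000) infers what an expert wants from what the expert does. A common argument for it is that a reward describes a task more compactly than a policy. Lindner, Krause and Ramponi (2022) study IRL when the dynamics must be discovered by exploration. Their algorithm AceIRL returns a reward, and they state a sample complexity of $\tilde O(H^5SA/\epsilon^2)$ transitions. Their aim is a reward whose optimal policy performs almost as well as the expert (their Section 4.3), and they ask for lower bounds.

Their motivating example suggests two ways to do better. An agent can walk toward a treasure or a carrot, along paths of unknown difficulty. First, the only unknown part of the reward is the relative value of a few items. Second, whoever later optimizes the reward may know the paths well, so the learner might not need to explore them all. Existing lower bounds exclude neither possibility.

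We show that the two together save at most a doubly logarithmic factor. Our contributions are:

- We formulate active IRL with a known reward class and a downstream planner that knows the true dynamics. We give the sample complexity of every class (Section 4).
- With the feedback used by AceIRL, a single unknown bit about the reward costs as much as cloning the entire policy (Section 5).
- If the learner sees the expert's action before it acts, a new algorithm beats cloning by a factor of $\log\log(SH)$ (Section 6.1).
- Our main result is a matching lower bound. It holds for any two candidate rewards that are linearly independent modulo constants, and against arbitrary output rewards (Section 6.2).

Appendix B contains all proofs.

## 2 Related Work

With known dynamics, the number of demonstrations needed depends on the reward class and not on the number of states (Abbeel and Ng, 2004; Syed and Schapire, 2007). Joshi et al. (2025) obtain $1/\epsilon$ rates of this kind in contextual bandits. In our setting, the planner knows the dynamics but receives only a reward, and the dependence on $S$ returns.

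Metelli et al. (2023), Zhao et al. (2024) and Lazzati et al. (2024) prove lower bounds for recovering or classifying all feasible rewards. Komanduru and Honorio (2021) prove one for recovering a state-only reward that reproduces the expert's policy exactly. We ask for much less: one reward, of any form, that leads to good behavior.

The closest work is by Rajaraman et al. (2020). They show that a learner returning a *policy* has minimax regret $\Theta(SH^2/N)$ after $N$ episodes. In their hard instances, mistakes lead to one known bad state, which a planner with the true dynamics can avoid. Their lower bound for known dynamics does apply to our problem, but it is $\Omega(SH/N)$ and needs a large reward class. Its $\Omega(H^{3/2}/N)$ counterpart (Rajaraman et al., 2021) needs a suboptimal expert. We raise $SH/N$ by a factor of $H$, up to the necessary double logarithm, using two candidate rewards and an optimal expert.

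We borrow several tools. Rarely visited states come from Rajaraman et al. (2020), and combination locks are standard in RL. Moment matching through polynomial duality comes from distribution property estimation (Valiant and Valiant, 2011; Wu and Yang, 2016; Jiao et al., 2018). Reddy et al. (2020) and Chang et al. (2021) penalize a planner for leaving the data. Kong et al. (2020) observe that estimating an optimal value can be cheaper than finding a good policy.

## 3 Preliminaries

**Environment.** A Markov decision process (MDP) without reward, $\mathcal M$, has $S$ states, $A\ge2$ actions, steps $h=0,\dots,H-1$, transitions $P_h$ and an initial state $s_0$. We write $D=SH$ for the number of pairs $(s,h)$.

**Rewards.** Each state carries one of $d$ *items*, and the learner knows which. A vector $w\in[0,1]^d$ defines the reward that pays $w_i$ per step in states carrying item $i$. We write $J_w(\pi)$ for the expected return of $\pi$. A policy is *optimal* for a reward if it is optimal from every pair $(s,h)$.

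**Expert.** The expert $\pi^E$ is deterministic, with value functions $Q^E_w$ and $V^E_w$. A reward is *feasible* if $\pi^E$ is optimal for it. A stochastic optimal expert reduces to this case if the learner keeps only its first answer at each pair.

**Feedback.** The learner plays episodes from $s_0$ and is told $\pi^E_h(s)$, the *label*, at each visited pair. With *annotation*, labels arrive after the episode, as in AceIRL, whose exploration policy is fixed during an episode. With *guidance*, each label arrives before the learner acts. Guidance includes ordinary demonstrations.

## 4 Active IRL with an Informed Planner

### 4.1 Problem Definition

The learner knows a class $\mathcal W\subseteq[0,1]^d$ that contains a feasible reward. It may return any function $\hat r_h(s,a)\in[0,1]$, which is then optimized in the true MDP.

**Definition 1 (Optimality Criterion).** The *regret* of $\hat r$ is
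$$
\mathrm{Reg}(\hat r)=\sup_{w\in\mathcal W\text{ feasible}}\ \ \max_{\hat\pi\text{ optimal for }\hat r\text{ in }\mathcal M}\ \big(J_w(\pi^E)-J_w(\hat\pi)\big).
$$
An algorithm is $(\epsilon,\delta,N)$-correct if, on every instance, it uses at most $N$ episodes and achieves $\mathrm{Reg}(\hat r)\le\epsilon$ with probability at least $1-\delta$.

A deterministic policy $\pi$ is the unique optimal policy of its *indicator reward* $\mathbf 1\{a=\pi_h(s)\}$. Hence our lower bounds also cover learners that plan in an estimated MDP, as in the criterion of Lindner et al.

### 4.2 Three Kinds of Prior Knowledge

Call two rewards equivalent if they differ by a positive factor and an additive constant. Constant rewards cause no regret, so we ignore them.

**Definition 2.** The class $\mathcal W$ has

- a *known preference* if all its members are equivalent;
- an *unknown sign* if they form exactly two equivalence classes, those of some $w$ and of $-w$;
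- an *unknown trade-off* if it contains $w_1,w_2$ such that $w_1,w_2,\mathbf 1$ are linearly independent.

Every class is of one of these kinds. With items (treasure, carrot, nothing), the class $\{(1,0,0),(0,1,0)\}$ has an unknown trade-off.

### 4.3 Sample Complexity

Throughout, $\delta_0>0$ is an absolute constant, and we fix $A$, $\mathcal W$ and $\delta<\delta_0$. The constants $c,C>0$ and asymptotic notation may depend on these. We assume that $D$ is sufficiently large and that $\min(S,H)\ge\log^4D$.

**Theorem 3 (Sample Complexity of Active IRL).** For $\epsilon\le cH/\sqrt D$, the least $N$ for which an $(\epsilon,\delta,N)$-correct algorithm exists is as follows.

| | Annotation | Guidance |
|---|---|---|
| Known preference | $0$ | $0$ |
| Unknown sign | $\Theta(HD/\epsilon)$ | $\Theta(H\sqrt D/\epsilon)$ |
| Unknown trade-off | $\Theta(HD/\epsilon)$ | $\Theta\big(HD/(\epsilon\log\log D)\big)$ |

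Except for the entry with $\sqrt D$, it suffices that $\epsilon\le cH/\log\log D$.

For the first row, return a nonconstant member of $\mathcal W$. The other rows follow from Proposition 4 and Theorems 5–8, with Markov's inequality where a bound is in expectation. Multiplying by $H$ converts episodes to transitions.

Lindner et al. assume stationary transitions. Treating each pair $(s,h)$ as a state makes our hard instances stationary, and our algorithms only use that the reachable pairs lie in a known set of size $D$. The table therefore also holds for stationary MDPs whose size is measured in this way.

## 5 Cloning and the Unknown Sign

We begin with the simpler entries. The baseline is interactive cloning (Ross et al., 2011; Rajaraman et al., 2020), which ignores $\mathcal W$.

**Proposition 4 (Cloning).** With annotation, $N$ episodes suffice for $\mathbb E\,\mathrm{Reg}(\hat r)\le HD/N$.

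An annotated learner must guess at each new state, so it advances slowly along a narrow path. If the only evidence about the reward lies at the ends of many such paths, knowing $\mathcal W$ does not help.

**Theorem 5 (Lower Bound with Annotation).** Suppose the sign or the trade-off is unknown, and $N\ge D$. For every algorithm using $N$ annotated episodes, there is an instance on which $\mathrm{Reg}(\hat r)\ge cHD/N$ with probability at least $\delta_0$.

A guided learner can compare the expert's return with that of its clone. When only the sign is unknown, a visible difference reveals the sign, and otherwise the clone is good enough.

**Theorem 6 (Unknown Sign).** With an unknown sign, $3N$ guided episodes suffice for $\mathrm{Reg}(\hat r)\le CH\sqrt D/N$ with probability $1-\delta$. For $N\ge D$ and every algorithm using $N$ guided episodes, there is an instance on which $\mathrm{Reg}(\hat r)\ge cH\sqrt D/N$ with probability at least $\delta_0$.

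## 6 Learning an Unknown Trade-off

With an unknown trade-off, the expert may beat its clone under both candidates. The wrong candidate is then exposed only by opportunities that the expert passes up.

### 6.1 Improving on Cloning

The learner can estimate the total value of these opportunities without locating them. This works for opportunities that lie a few unlabeled states away. A penalty keeps the planner from going further.

Let $U$ be the set of pairs still unlabeled after $N$ demonstrations. A policy is *consistent* if it follows the labels outside $U$. Run the consistent policy that acts uniformly on $U$, and condition on the episode visiting $U$. Let $\mu_i(x)$ be the probability that there is an $i$-th visit to $U$ and that it is at $x$. Define
$$
\Gamma_i(w)=\frac1{AH}\sum_{x\in U}\sum_a\mu_i(x)\,\big(Q^E_w(x,a)-V^E_w(x)\big)_+ .
$$
This quantity vanishes for feasible $w$.

**Algorithm 1 (Test and Penalize).** Set $j=\lfloor\log\log D/(16\log A)\rfloor$, $\eta=(\log D)^{-1/4}$ and $\theta=2dH/j$.

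1. Follow the expert for $N$ episodes to obtain $U$.
2. With $N$ more episodes, estimate $\Gamma_1,\dots,\Gamma_j$ to accuracy $\eta$ on an $\eta$-grid of $[0,1]^d$ (Appendix B.6). Accept the grid points whose estimates are all at most $3\eta$. If too few episodes visit $U$, accept none.
3. Choose accepted points $v_1,\dots,v_k$ that form a basis of maximum volume for the span of all accepted points.
4. Add the rewards $v_1,\dots,v_k$. Subtract $\theta$ at each pair in $U$, and subtract $2H(d+\theta)$ for each action that contradicts a label outside $U$. Return the result, rescaled affinely to $[0,1]$.

**Theorem 7 (Upper Bound).** For every $\mathcal W\subseteq[0,1]^d$, Algorithm 1 satisfies
$$
\mathbb E\,\mathrm{Reg}(\hat r)\le \frac{CHD}{N\log\log D}.
$$

### 6.2 A Matching Lower Bound

**Theorem 8 (Lower Bound with Guidance).** Suppose $\mathcal W$ contains $w_1,w_2$ with $w_1,w_2,\mathbf 1$ linearly independent, and $N\ge D$. For every algorithm using $N$ guided episodes, there is an instance on which, with probability at least $\delta_0$,
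$$
\mathrm{Reg}(\hat r)\ge\frac{cHD}{N\log\log D}.
$$

The construction has three parts.

**Forcing a choice.** At many rarely visited forks, the expert takes a path that is slightly better under both candidates. The other path contains baits, which are worthless under the true candidate and valuable under the other. A reward that values the expert's gain also values the baits of at least one candidate.

**Hiding the true candidate.** The baits lie behind a lock of length $\Theta(\log\log D)$, spread over a cluster of $O(\log^3D)$ states. The lock limits the learner to $O(\log D)$ visits per cluster. Moment matching makes that many visits almost uninformative.

**Ruling out shaped rewards.** The learner could put huge penalties on a few random states. This would deter the planner from any action with a widely spread outcome, and so from all clusters. We add tests at $\Theta(\log\log D)$ scales of spread, and show that any such reward fails enough of them.

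## 7 Conclusion

We determined what prior knowledge of the reward and exact downstream planning are worth in active IRL. Once a single trade-off is unknown, they save only a constant factor with annotation, and a factor of $\log\log(SH)$ with guidance. Extending AceIRL to large state spaces therefore requires assumptions on the dynamics or the expert, since a simple reward is not enough.

We treated the numbers of actions and items as constants, and the optimal dependence on them remains open. For stationary MDPs measured by $S$ rather than by reachable pairs, our upper and lower bounds differ by up to a factor of $H$.

# Appendix

## A Overview of Notation

| Symbol | Meaning in the lower bounds |
|---|---|
| $b\in\{1,2\}$ | the *world*, a distribution over instances in which $w_b$ is feasible |
| $\mathcal T$ | the learner's observations and internal randomness, which determine $\hat r$ |
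| $f$ | the uniform distribution over the $d$ items |
| $G$ | the number of copies of a network |
| $q$ | the probability of reaching a given entry in one episode |
| $\ell\in\mathbb R^d$ | the optimal values of the item states under $\hat r$ |

## B Proofs of Theoretical Results

### B.1 Cloning

**Proof of Proposition 4.** In each episode, follow the known labels and play action 1 elsewhere. This policy agrees with the expert until it meets an unlabeled pair. So the probability $p_k$ of meeting one in episode $k$ equals the expert's probability of doing so, and it is nonincreasing in $k$. Each such episode labels a new pair. Therefore $\mathbb E\sum_{k\le N}p_k\le D$ and $\mathbb Ep_{N+1}\le D/N$. The indicator reward of the final policy has regret at most $Hp_{N+1}$. ∎

**Proof of the upper bound in Theorem 6.** Normalize $w$ to have minimum 0 and maximum 1. Every member of $\mathcal W$ is then $aw$ plus a constant, with $|a|\le1$.

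Clone for $N$ episodes to get a policy $\bar\pi$ and an unlabeled set $U$. With probability $1-\delta/2$, the probability $p$ of visiting $U$ is at most $2D/(\delta N)$. Run $\pi^E$ and $\bar\pi$ for $N$ episodes each, counting the return only in episodes that visit $U$. Trajectories that avoid $U$ are equally likely under both policies. So the difference $\hat z$ of the two averages is unbiased for $z=J_w(\pi^E)-J_w(\bar\pi)$, with variance at most $2H^2p/N$. By Chebyshev's inequality, with overall probability $1-\delta$,
$$
|\hat z-z|\le t:=H\sqrt{8D}/(\delta N).
$$

If $\hat z>t$, then $z>0$, no member with $a<0$ is feasible, and returning $w$ gives zero regret. If $\hat z<-t$, return $\mathbf 1-w$. Otherwise return the indicator reward of $\bar\pi$, whose regret is at most $|z|\le2t$. ∎

### B.2 A Frame for the Lower Bounds

It suffices to take $A=2$. Further actions can copy action 2, and only the largest value of $\hat r$ among the copies matters.

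A *network* has at most $H/4$ layers, numbered from 0, and at most $S-d-1$ nodes. Actions lead from each layer to the next. In the last layer, an action plays a *lottery*: a distribution over $d$ absorbing *item states*, one per item. All other states carry item 1. Each layer has a *drain* node leading to the next drain, and the last drain plays $f$. Some nodes are *entries*. At each node, an independent fair coin, its *orientation*, decides which action is called 1.

The MDP contains $G=\lfloor H/4\rfloor$ independent copies of a random network on the same states. Layer $i$ of copy $k\in\{1,\dots,G\}$ is active at step $k+i$. The agent waits in $s_0$ and, regardless of its actions, is sent to each entry of each copy with total probability $q$. Otherwise it stays in $s_0$. Our choices of $q$ make these probabilities sum to at most one when $N\ge D$. At inactive pairs, all actions have the same effect.

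For a given copy, let $\ell$ list the optimal values under $\hat r$ of the item states at the step after its last layer. This vector depends only on $\hat r$. A planner values lottery $y$ at $\ell\cdot y$.

In world $b$, let $\hat\pi$ be a deterministic optimal policy for $\hat r$ that has the smallest $w_b$-value at every pair. It exists by backward induction over the optimal actions. Fix a margin $\alpha>0$. An entry *fails* if, starting there, the expected $w_b$-value of the item reached is at least $\alpha$ lower under $\hat\pi$ than under $\pi^E$. Let $F_k$ count the failing entries of copy $k$.

**Lemma B.1.** Suppose the laws of $\mathcal T$ in the two worlds are within total variation $1/10$. Suppose also that for each copy $k$ there is a $\mathcal T$-measurable event, of probability at least $1/2$ in world 1, on which
$$
\max_b\ \mathbb E_b\big[\min(1,F_k/R)\,\big|\,\mathcal T\big]\ge c_0 .
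$$
Then on some instance, $\mathrm{Reg}(\hat r)\ge c_0\,q\alpha HGR/20$ with probability at least $c_0/10$.

*Proof.* Let $\xi_k=\min(1,F_k/R)$. The common part of the two laws gives the event mass at least $2/5$, so $\mathbb E_1\xi_k+\mathbb E_2\xi_k\ge2c_0/5$. Hence in one world the average $\bar\xi\in[0,1]$ of the $\xi_k$ has mean at least $c_0/5$. There, $\bar\xi\ge c_0/10$ with probability at least $c_0/10$, and the same holds for some fixed instance. Item states are reached by step $H/2$, so each failing entry adds at least $q\alpha H/2$ to the regret. ∎

In every application, $c_0$ is an absolute constant. This defines $\delta_0$.

A *lock* of length $j$ is a path of $j$ nodes, at each of which one action continues and the other leads to the drain. Suppose the learner knows nothing about a node's orientation before first acting there. We may then decide by a fresh fair coin whether that first action is wrong. The number $W$ of wrong first actions is $\mathrm{Bin}(j,1/2)$, independently across locks and of the entries reached, so $\mathbb E2^{-W}=(3/4)^j$. If $X$ episodes reach the entry leading to the lock, at most $(X-W)_+$ of them pass through it.

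### B.3 Lower Bounds in Theorems 5 and 6

Choose $w_1,w_2\in\mathcal W$ and a vector $e$ with zero sum, $\|e\|_\infty\le1/(2d)$ and $w_1\cdot e>0>w_2\cdot e$. This is possible whenever the sign or the trade-off is unknown. Put $\sigma_1=1$ and $\sigma_2=-1$.

The network has $R=\lceil S/(2j+2)\rceil$ disjoint chains, each starting at an entry. A chain is a lock of length $j$ followed by a final node. In world $b$, the final node offers the lotteries $f+\sigma_bte$ and $f$, where $t\in(0,1]$. The expert passes the lock and chooses the first. We take $\alpha=t\min_b|w_b\cdot e|$.

For any copy, there is a world with $\sigma_b\,\ell\cdot e\le0$. An unvisited final node has a uniform orientation given $\mathcal T$. In that world, with probability at least $1/2$, its action $f$ is optimal for $\hat r$, and then the entry fails. So the displayed condition of Lemma B.1 holds with $c_0=1/4$ whenever half of the copy's final nodes are unvisited.

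*Theorem 5.* Take $j=\lceil10\log D\rceil$, $t=1$ and $q=j/(20N)$. With annotation, a given final node is reached with probability at most
$$
\mathbb E2^{X-W}\le e^{j/20}(3/4)^j\le D^{-2}.
$$
With probability at least $1-1/D$, none is reached. The worlds differ only at final nodes, so Lemma B.1 applies. It gives regret $\Omega(HD/N)$. ∎

*Theorem 6.* Take $j=0$, $t=D^{-1/2}$ and $q=1/(100N)$. Each final node is visited with probability at most $1/100$, so half of those in a copy are unvisited with probability at least $0.98$. Labels have the same law in both worlds, and $\mathrm{KL}(f+te\,\|\,f-te)\le2t^2$. At most $D/100$ episodes reach an entry in expectation. By the chain rule and Pinsker's inequality, the laws of $\mathcal T$ are within total variation $1/10$. Lemma B.1 gives regret $\Omega(H\sqrt D/N)$. ∎

### B.4 Clusters That Look Alike

In this section and the next, set
$$
K=\lceil3\log_2D\rceil,\qquad \rho=\frac1{1000K^2},\qquad M=2^{\lceil\log_2(120K/\rho)\rceil},\qquad j=\lceil4\log(300M)\rceil .
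$$
Thus $M=\Theta(\log^3D)$ and $j=\Theta(\log\log D)$. By linear independence, there are $\kappa>0$ and zero-sum vectors $e_1,e_2$ with $\|e_i\|_\infty\le1/(2d)$ and $w_b\cdot e_i=\kappa\mathbf 1\{b=i\}$. Then $f+ue_i$ is a lottery for $|u|\le2$.

Let $\mathcal P$ be the space of polynomials $\Phi(\lambda,u)=\sum_{i=0}^{K-1}\lambda^i\phi_i(u)$ with $\deg\phi_i\le i+1$.

**Lemma B.2 (Moment Matching).** There are measures $\nu_0,\nu_1$ on $[\rho,1]\times[-1,2]$, of equal mass in $[1,3/2]$, that give the same integral to every $\Phi\in\mathcal P$. The measure $\nu_0$ is supported on $\{u\le0\}$, and $\nu_1$ has an atom of mass $1/3$ at $(\rho,2)$.

*Proof.* Define $\mathcal L\Phi=\frac13\Phi(\rho,2)+\frac23\Phi(\rho,-1)-\Phi(\rho,0)$. Suppose $|\Phi|\le1$ on $[\rho,1]\times[-1,0]$. We show that $|\mathcal L\Phi|\le1$.

Markov's polynomial inequality gives $\|p'\|_\infty\le2K^2\|p\|_\infty$ on $[0,1]$ for degree at most $K$. So for $u\in[-1,0]$, the supremum $B$ of $|\Phi(\cdot,u)|$ on $[0,1]$ satisfies $B\le1+2K^2\rho B$, whence $B\le2$. Applying the inequality $i$ times gives $|\phi_i|\le2(2K^2)^i/i!$ on $[-1,0]$.

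By the extremal property of the Chebyshev polynomials $T_k$, the value $|\phi_i(2)|$ is at most $T_{i+1}(5)\le10^{i+1}$ times this bound. The affine term $\phi_0$ contributes nothing to $\mathcal L\Phi$. Hence
$$
|\mathcal L\Phi|\le\sum_{i\ge1}4\cdot10^{i+1}\frac{(2K^2\rho)^i}{i!}=40(e^{0.02}-1)\le1 .
$$

By the Hahn–Banach and Riesz theorems, $\mathcal L$ is integration against a signed measure $\tau^+-\tau^-$ on $[\rho,1]\times[-1,0]$ of total variation at most 1. Since $\mathcal L1=0$, the two parts have equal mass. Take
$$
\nu_0=\delta_{(\rho,0)}+\tau^+,\qquad \nu_1=\tfrac13\delta_{(\rho,2)}+\tfrac23\delta_{(\rho,-1)}+\tau^- .\qquad∎
$$

A *cluster* in world $b$ is drawn as follows. For each $i\in\{1,2\}$, draw a Poisson process of points $(\lambda,u)$ with intensity $(4K/\lambda)\,d\nu$, where $\nu=\nu_0$ if $i=b$ and $\nu=\nu_1$ otherwise. Each point becomes a last-layer node, called a *terminal*. Its *safe* action plays $f$, and its *risky* action plays $f+ue_i$. Terminals have weights $\omega$ proportional to $\lambda$ and summing to one. If there are no points, or more than $M$, we use a single terminal with $u=0$ instead.

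In world $b$, the safe action is optimal at every terminal, and the expert chooses it. Terminals with $u=2$ are *baits*. Their risky lottery is $f+2e_{3-b}$.

**Lemma B.3.**

(a) With probability at least $0.99$, the baits have total weight at least $1/10$.

(b) Draw $K$ terminals independently according to $\omega$, each with a fresh outcome of its risky lottery. Number the terminals in order of first appearance. The laws of this sequence in the two worlds are within total variation $5\cdot2^{-K}$.

*Proof.* The number of points is Poisson with mean at most $12K/\rho\le M/10$. It exceeds $M$ with probability at most $2^{-K}$.

(a) The sum of $\lambda$ over all points has mean and variance at most $12K$. The sum over baits has mean $4K/3$ and variance at most $4K/3$. Since $K$ is large and $1/9>1/10$, Chebyshev's inequality gives the claim.

(b) Give each point a $\mathrm{Poisson}(\lambda)$ number of tokens, each carrying an outcome of its risky lottery. Shuffle all tokens. Given the points, this is an i.i.d. sequence of the required kind, of independent random length. The number of points with a token is Poisson with mean at least $4K$, so there are fewer than $K$ tokens with probability at most $2^{-K}$. In each world, the first $K$ tokens can thus be coupled with the sequence in (b), except with probability $2\cdot2^{-K}$.

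The *record* of a point is the vector $k\in\mathbb N^d$ counting its outcomes. The law of the numbered token sequence depends only on the multiset of nonzero records. This multiset is a Poisson process whose intensity at $k$ is
$$
\sum_{i=1,2}4K\int e^{-\lambda}\lambda^{|k|-1}\prod_{y=1}^d\frac{(f+ue_i)_y^{k_y}}{k_y!}\,d\nu .
$$
Expand $e^{-\lambda}=\sum_a(-\lambda)^a/a!$. Terms with $a+|k|\le K$ lie in $\mathcal P$, so they agree in the two worlds. By the multinomial theorem, the products over records with $|k|=t$ sum to $1/t!$. As $\lambda\le1$, the $\ell_1$ distance between the two intensities is at most
$$
24K\sum_{s>K}\frac{2^s}{s!}\le2^{-K}.
$$
This also bounds the total variation between the two Poisson processes. ∎

### B.5 Proof of Theorem 8

**The network.** Let $\gamma=1/500$ and $g=f+\gamma(e_1+e_2)$. Both candidates prefer $g$ to $f$ by $\gamma\kappa$. Let $n$ be the largest multiple of 8 that is at most $S/2$, and set
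$$
R=M\lfloor n/(8jM)\rfloor,\qquad q=1/(100N),\qquad \alpha=\gamma\kappa/2 .
$$
Since $S\ge\log^4D$, we have $R\ge\max(M,n/(16j))$. The layers are $0,\dots,j+1$. The last layer has $n$ nodes besides the drain.

- **Forks.** There are $R$ entries in layer 0. The two actions of each lead into two private locks of length $j$. A fair coin makes one lock the *route* and the other the *decoy*. The route ends in a private *goal* node offering $g$ and $f$. The decoy ends in a terminal drawn by weight from a cluster. Forks are grouped in blocks of $M$. Each block shares one independent cluster, for which $M$ nodes are reserved.
- **Pool.** There are $n/2$ last-layer nodes at which both actions play $f$.
- **Probes.** For each scale $m\in\{1,2,4,\dots,M\}$, there are $R$ entries in layer $j$. Each action of a probe has its own list of $m$ pool nodes, drawn independently and uniformly, and its own private last-layer node. It moves to the private node with probability $1/2$, and otherwise to a uniform element of its list. The private node of the *good* action always plays $g$. That of the other action always plays $f$.

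There are at most $j$ scales, so these parts use at most $n$ last-layer nodes. Unused ones play $f$. The network has at most $3n/2+j+2\le S-d-1$ nodes. The $n$ last-layer nodes are assigned to states by a uniformly random permutation.

The expert follows each route to $g$, takes the good action at probes, and takes the safe action at terminals. On a decoy, both actions have the same value, and the expert answers action 1. Its labels there are thus independent of the orientations. The expert also answers action 1 wherever both actions have the same effect. This policy is optimal for $w_b$ in world $b$.

**Step 1: the worlds are indistinguishable.** Let $V$ count the visits to one cluster. Then $V\le\sum_i(X_i-W_i)_+$, with the sum over its $M$ forks. For any set $I$ of forks,
$$
\mathbb E\prod_{i\in I}2^{X_i}=(1+q|I|)^N\le e^{|I|/100}.
$$
Expanding the product below and using $(3/4)^j\le1/(300M)$ gives
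$$
\mathbb E2^V\le\mathbb E\prod_i\big(1+2^{X_i-W_i}\big)\le\big(1+e^{1/100}(3/4)^j\big)^M\le1.01 .
$$
Hence $\Pr(V\ge1)\le0.01$ and $\Pr(V>K)\le2^{-K}$.

The worlds differ only in their clusters. Because of the random permutation, a cluster visited at most $K$ times affects $\mathcal T$ only through the sequence in Lemma B.3(b), which can be drawn in advance. There are at most $D$ clusters. So the laws of $\mathcal T$ are within total variation $6D2^{-K}\le1/10$.

**Step 2: regular copies.** A fork is *fresh* if neither it nor its cluster was visited. A copy is *regular* if

- at most $n/4$ episodes entered it;
- at least half of its forks are fresh;
- at every scale, at least half of its probes are unvisited.

This event is determined by $\mathcal T$. By Markov's inequality, the first two conditions fail with probability at most $0.01$ and $0.04$. By the exponential moment in Step 1, which holds for any set of entries, the third fails with probability at most $j2^{-R/2}e^{R/100}$. So a copy is regular with probability at least $0.9$.

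Fix a regular copy. Condition on $\mathcal T$, on which nodes were visited, and on their assignment to states. Random choices attached to unvisited nodes, forks, probes and clusters have not affected the observations, so they keep their prior law. The unvisited last-layer nodes are assigned by a uniform bijection to the set $\mathcal X$ of unvisited last-layer states, excluding the drain.

Write $Z(x,a)$ for $\hat r$ at last-layer state $x$, and define
$$
Y(x)=\max_aZ(x,a),\qquad \Delta=\ell\cdot(g-f),\qquad L=\max(\ell\cdot e_1,\ell\cdot e_2).
$$
Call $x$ *rigid* if $|Z(x,1)-Z(x,2)|\ge\Delta$, and let $\beta$ be the rigid fraction of $\mathcal X$. Let $p_m$ be the probability that two distinct uniform elements of $\mathcal X$ satisfy $|Y(x)-Y(x')|\ge m\Delta$. Put $\Sigma=\sum_mmp_m$, summing over the scales. All these quantities are determined by $\mathcal T$.

The next three steps verify the condition of Lemma B.1 in three exhaustive cases.

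**Step 3: if $\beta\ge10^{-3}$, goals fail.** The goal of a fresh fork is uniform in $\mathcal X$ and uniformly oriented. With probability at least $\beta/2$, its action $f$ is optimal for $\hat r$. Then $\hat\pi$ does not obtain $g$. Every other lottery reachable from the fork has $w_b$-mean at most $w_b\cdot f$, so the fork fails. In either world, the expected failing fraction of the $R$ forks is at least $\beta/4$.

In the remaining cases $\beta<1$, which implies $\Delta>0$. Consequently, $|\ell\cdot e_i|\le L$ for both $i$, and $\Delta\le2\gamma L$.

**Step 4: if $\beta<10^{-3}\le\Sigma$, probes fail.** Let $\tilde p_m$ be the fraction of ordered pairs of pool nodes that are both unvisited and whose $Y$-values differ by at least $m\Delta$. Let $\tilde\Sigma=\sum_mm\tilde p_m$.

At least half of the pool is unvisited, so $\mathbb E\tilde\Sigma\ge\Sigma/5$. The pool has $n/2$ nodes and $|\mathcal X|\le n$, so $\tilde\Sigma\le4\Sigma$ always. Thus $\tilde\Sigma\ge\Sigma/10\ge10^{-4}$ with probability at least $1/40$.

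Condition on such an assignment of the pool, and on the unordered pair of private states of every probe. The unvisited probes are now independent. At one of scale $m$, the advantage of the good action under $\hat r$ is
$$
\zeta+\frac\Delta2+\frac1{2m}\sum_{i=1}^m\xi_i .
$$
Here $\zeta$ collects the rewards at the probe and its two private states. It is symmetric, because the orientation and the assignment of these two states are uniform. The $\xi_i$ are differences of $Y$ at two uniform pool nodes. They are symmetric, and independent of each other and of $\zeta$.

Lévy's inequality states that $\Pr(\max_i|\xi_i|\ge t)\le2\Pr(|\sum_i\xi_i|\ge t)$. So the probe fails with probability at least
$$
\Pr(\zeta\le0)\,\Pr\Big(\sum_i\xi_i\le-m\Delta\Big)\ge\frac18\big(1-(1-\tilde p_m)^m\big)\ge\frac1{16}\min(1,m\tilde p_m).
$$
The expected number of failing probes is therefore at least $(R/32)\min(1,\tilde\Sigma)\ge10^{-4}R/32$. As $R$ is large, Chebyshev's inequality shows that at least half this many fail with probability at least $1/2$. This holds in either world.

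**Step 5: if $\beta<10^{-3}$ and $\Sigma<10^{-3}$, the baits win.** Consider a world $b$ with $\ell\cdot e_{3-b}=L$, and a fresh fork with goal $x_*$. Under $\hat r$, playing $g$ at the goal is worth at most $Y(x_*)+\ell\cdot f+\Delta$.

A terminal $x$ is always worth at least $Y(x)+\ell\cdot f-2L$. If it is not rigid, both its actions have $Z(x,a)\ge Y(x)-\Delta$. So every terminal is worth at least
$$
Y(x)+\ell\cdot f-\Delta+2L\,\mathbf 1\{x\text{ is a bait}\}-4L\,\mathbf 1\{x\text{ is rigid}\}.
$$

Given the cluster, each pair $(x,x_*)$ is a uniform pair of distinct elements of $\mathcal X$. Consider five events.

1. The reward $\hat r$ collected from the fork through the decoy is at least that collected through the route. By the fork's coin, this has probability at least $1/2$.
2. The baits have weight at least $1/10$. This fails with probability at most $0.01$.
3. The rigid terminals have weight at most $1/40$. This fails with probability at most $40\beta\le0.04$.
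4. Every terminal has $|Y(x)-Y(x_*)|<M\Delta$. This fails with probability at most $Mp_M\le0.001$.
5. The sum of $\omega_x|Y(x)-Y(x_*)|$ over terminals satisfying the bound in event 4 is at most $20\Delta$. Splitting by scale, its mean is at most $(1+2\Sigma)\Delta$. So this fails with probability at most $0.051$.

With probability at least $1/3$, all five hold. The decoy then beats the expert's path under $\hat r$ by at least
$$
\frac{2L}{10}-\frac{4L}{40}-22\Delta\ \ge\ \frac L{10}-44\gamma L\ >\ 0 .
$$
So $\hat\pi$ does not follow the route to $g$, and the fork fails. In world $b$, the expected failing fraction of the forks is at least $1/6$.

**Conclusion.** Lemma B.1 applies with an absolute constant $c_0$. It gives regret of order $q\alpha HGR=\Omega\big(HD/(Nj)\big)$, and $j=\Theta(\log\log D)$. ∎

### B.6 Proof of Theorem 7

Here $j,\eta,\theta$ are as in Algorithm 1. We use the following published result.

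**Lemma B.4 (Valiant and Valiant, 2011; Jiao et al., 2018).** Let $n$ be large and $(\log n)^{-1/3}\le\eta\le1/2$. From $O(n/(\eta^2\log n))$ independent samples of each of two distributions on $n$ points, their $\ell_1$ distance can be estimated within $\eta$ with probability at least $2/3$.

Let $m(\pi)$ be the expected number of visits to $U$ under $\pi$. If the expert visits pair $x$ with probability $\mu^E(x)$, then
$$
\mathbb E\,m(\pi^E)=\sum_x\mu^E(x)\big(1-\mu^E(x)\big)^N\le D/N .
$$

Condition on $U$. All consistent policies visit $U$ with the same probability $p\le m(\pi^E)$, and all have regret at most $Hp$. The penalty $2H(d+\theta)$ exceeds the range of all other returns. Hence every optimal policy for the output is consistent, whichever points are accepted. We may assume $p>0$.

**Lemma B.5.** For every consistent $\pi$ and every $w\in[0,1]^d$,
$$
J_w(\pi)-J_w(\pi^E)\le HpA^j\sum_{i\le j}\Gamma_i(w)+\frac{H\,m(\pi)}j .
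$$

*Proof.* Let $\pi'$ follow $\pi$ through its $j$-th visit to $U$, and the expert afterwards. The two policies differ only if there is a further visit. So $J_w(\pi)-J_w(\pi')\le Hm(\pi)/j$.

By the performance difference identity (Kakade and Langford, 2002), $J_w(\pi')-J_w(\pi^E)$ is the expected sum of $Q^E_w-V^E_w$ along $\pi'$. Only the first $j$ visits to $U$ contribute. The $i$-th is at $x$ with probability at most $A^{i-1}p\,\mu_i(x)$. Bound the advantage there by $\sum_a(Q^E_w(x,a)-V^E_w(x))_+$. ∎

**Estimating $\Gamma_i$.** Follow the labels outside $U$ and act uniformly on $U$ until the $i$-th visit, at some pair $x$. Draw $a$ uniformly, play it, and then follow the expert. Output $(x,a)$ with probability equal to the $w$-return from $x$ divided by $H$. Otherwise, or if there is no $i$-th visit, output $\bot$. Discard episodes that never visit $U$.

Call the law of the output $P$. Define $P'$ in the same way, except that the expert's action is played in place of $a$. Then
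$$
P(x,a)=\frac{\mu_i(x)Q_w^E(x,a)}{AH},\qquad P'(x,a)=\frac{\mu_i(x)V_w^E(x)}{AH},
$$
and therefore
$$
\Gamma_i(w)=\tfrac12\|P-P'\|_1-\big(P(\bot)-P'(\bot)\big)_+ .
$$

Estimate the first term by Lemma B.4 with $n=DA+1$, and the second by frequencies. The same episodes serve all $O(\eta^{-d})$ grid points. Taking medians of $O(\log\log D)$ repetitions makes all estimates $\eta$-accurate with probability at least $1-1/j$. The number of retained episodes needed is
$$
O\big(D(\log\log D)^2/\sqrt{\log D}\big)\le D/(2j).
$$

If $p<D/(jN)$, the regret is already at most $HD/(jN)$. Otherwise, a Chernoff bound shows that $N$ episodes supply enough retained ones with probability at least $1-1/j$. The two failure events contribute at most $2Hp/j$ to the expected regret.

**Bounding the regret.** Suppose all estimates are accurate. Let $\hat\pi$ be optimal for the output. Define the shortfall $z(w)=J_w(\pi^E)-J_w(\hat\pi)$, which is linear in $w$.

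Accepted points have $\Gamma_i\le4\eta$, and $4j\eta A^j\le1/j$ for large $D$. By Lemma B.5, each $v_l$ satisfies
$$
z(v_l)\ge-\frac{H\,(p+m(\hat\pi))}j .
$$
Since $\hat\pi$ is at least as good as $\pi^E$ for the output reward,
$$
\sum_lz(v_l)\le\theta\,\big(m(\pi^E)-m(\hat\pi)\big).
$$
Combining these with $k\le d$ and $\theta=2dH/j$ gives
$$
\sum_l|z(v_l)|\le\theta\big(m(\pi^E)-m(\hat\pi)\big)+\theta\big(p+m(\hat\pi)\big)\le2\theta\,m(\pi^E).
$$
By Cramer's rule, every accepted point is a combination of the $v_l$ with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch and Kleinberg (2004). So $z(v)\le2\theta m(\pi^E)$ for all accepted $v$.

Finally, let $w$ be feasible and let $v$ be a grid point with $\|w-v\|_\infty\le\eta$. Each $\Gamma_i$ is 2-Lipschitz in this norm and vanishes at $w$, so $v$ is accepted. The two policies agree until they visit $U$, so $|z(w)-z(v)|\le2\eta Hp$. Hence
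$$
z(w)\le2\theta\,m(\pi^E)+2\eta Hp=O\big(H\,m(\pi^E)/j\big).
$$
Adding the earlier contributions and averaging over $U$ gives $\mathbb E\,\mathrm{Reg}(\hat r)=O\big(HD/(jN)\big)$. ∎
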